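\documentclass[a4paper,10pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bt}{\mathbf{t}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{\Large Converged Algorithms for Orthogonal Nonnegative Matrix\\ Factorizations with Rates Independent of the Orthogonality Weights}}
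\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract}: We give additive update algorithms for the penalized uni-orthogonal and bi-orthogonal nonnegative matrix factorizations studied by Mirzal. At rank $R$ they reach KKT residual $\varepsilon$ in $O(R/\varepsilon^2)$ and $O(R^2/\varepsilon^2)$ iterations respectively. The constants are absolute: they depend neither on the size of the data nor on the weights of the orthogonality penalties. The original algorithms can need a number of iterations proportional to the weight, even at rank one and fixed accuracy. We also prove convergence of the whole normalized sequence, with no boundedness assumption.

\section{Introduction}

Given $\bA\in\mathbb{R}_+^{M\times N}$ and a rank $R\le\min(M,N)$, nonnegative matrix factorization (NMF) looks for $\bB\in\mathbb{R}_+^{M\times R}$ and $\bC\in\mathbb{R}_+^{R\times N}$ with
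\begin{equation*}
\bA\approx\bB\bC .
\end{equation*}
To obtain cluster indicators, Ding et al.~\cite{Ding} require in addition that $\bC\bC^T=\bI$. This is uni-orthogonal NMF (UNMF). In bi-orthogonal NMF (BNMF) they also require $\bB^T\bB=\bI$ and insert a third factor $\bS\in\mathbb{R}_+^{R\times R}$. Mirzal \cite{Mirzal} (see also \cite{Mirzal2,Mirzal3}) replaces these constraints by penalties and minimizes
\begin{align}
J(\bB,\bC)&=\frac12\|\bA-\bB\bC\|^2+\frac{\alpha}{4}\|\bC\bC^T-\bI\|^2,\label{unmf}\\
J(\bB,\bS,\bC)&=\frac12\|\bA-\bB\bS\bC\|^2+\frac{\alpha}{4}\|\bC\bC^T-\bI\|^2+\frac{\beta}{4}\|\bB^T\bB-\bI\|^2\label{bnmf}
\end{align}
over nonnegative factors, where $\|\cdot\|$ is the Frobenius norm and $\alpha,\beta>0$.\footnote{The weights are printed as $\alpha/2$ and $\beta/2$ in \cite{Mirzal}, but the gradients used there are those of eq.~\ref{unmf} and \ref{bnmf}. The family of objectives is the same.} Building on Lee and Seung \cite{Lee} and Lin \cite{Lin}, he designs additive update (AU) algorithms. His main result states that the objective does not increase, that a limit point exists, and that every limit point is stationary. It gives no rate.

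Later work supplies stronger guarantees for eq.~\ref{unmf}. The Bregman proximal methods of Ahookhosh et al.~\cite{Ahookhosh} and Hien et al.~\cite{Hien} converge as whole sequences when their iterates are bounded, and Chorobura et al.~\cite{Chorobura} analyze the worst-case complexity of a coordinate gradient method. These analyses control the penalty through its curvature or its relative smoothness constants, which grow with $\alpha$. Yet a large $\alpha$ is what forces the factors to be nearly orthogonal. For exact nonnegativity and orthogonality constraints, Wang et al.~\cite{Wang} obtain an $O(\varepsilon^{-2})$ bound. Their method uses the disjoint supports of feasible points, a structure which is absent at finite weights.

We show that the weights can be removed from the complexity altogether. For data scaled to $\|\bA\|\le1$, our algorithms reach KKT residual $\varepsilon$ (defined in section \ref{kkt}) in $O(R/\varepsilon^2)$ iterations for UNMF and $O(R^2/\varepsilon^2)$ for BNMF, uniformly in $M$, $N$, $\alpha$, and $\beta$. An iteration is explicit, has no line search, and has the same order of cost as an AU step. The normalized iterates always converge, and the factors themselves converge to a stationary point when the weights exceed $2$. This is theorem \ref{main}. We know of no earlier bound for eq.~\ref{unmf} or \ref{bnmf} that is uniform in the weights. Two examples complement it: the AU algorithms can need $\Omega(\alpha)$ iterations (theorem \ref{slow}), and for small weights no descent method can guarantee a stationary limit point (theorem \ref{none}).

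The penalty gradient changes very quickly, but once the lengths of the factors are separated from their directions, it is \emph{nondecreasing} in every entry of the directions. So during a pass that only increases entries, the penalty cannot spoil a sign condition that has already been enforced. We use this in place of a Lipschitz estimate. Increase-only updates, and bounds that do not depend on the size of the coefficients, are familiar from convex problems with nonnegative data: see Luby and Nisan \cite{Luby}, Allen-Zhu and Orecchia \cite{AllenZhu}, and Diakonikolas et al.~\cite{Diakonikolas}. Entrywise minimization for NMF is used in \cite{Hsieh}, and orthogonality is penalized on nonnegative unit vectors in \cite{Jiang}. The passage to whole-sequence convergence follows Bolte et al.~\cite{Bolte}.

\section{KKT conditions and the residual}\label{kkt}

We treat UNMF and BNMF together. The \emph{core} is the factor without a penalty, that is, $\bB$ in UNMF and $\bS$ in BNMF. Dividing $\bA$ and the core by $\gamma$, and the weights by $\gamma^2$, divides $J$ by $\gamma^2$. We therefore assume throughout that
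\begin{equation*}
\|\bA\|\le1 .
\end{equation*}
Inequalities between arrays are entrywise, $\odot$ is the entrywise product, $\|\cdot\|_1$ is the sum of the absolute values of the entries, and $g_\pm=\max(\pm g,0)$. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. The constants in $O(\cdot)$ are absolute as well.

A \emph{line} is a row of $\bC$ or, in BNMF, a column of $\bB$. Line $j$ has weight $\alpha_j$, equal to $\alpha$ for a row and $\beta$ for a column. We write $j\sim l$ for distinct lines of the same factor. If no line is zero, we write line $j$ as $\sqrt{t_j}\,\bx_j$ with $\|\bx_j\|=1$, and move the lengths $\sqrt{t_j}$ into the core. The product of the factors becomes
\begin{equation*}
\bT(\bX)=\bV\bZ\bU,
\end{equation*}
where $\bZ$ is the rescaled core, and $\bU$ and $\bV$ hold the unit rows and columns. In BNMF we put $\bX=(\bV,\bZ,\bU)$, $q=3$, and $\kappa=R$. In UNMF, $\bV$ is the constant $M\times M$ identity, and we put $\bX=(\bZ,\bU)$, $q=2$, and $\kappa=\sqrt R$.

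Let $\Omega$ be the set of $\bX\ge\mathbf 0$ with unit lines. On $\Omega$,
\begin{equation}
\|\bZ\|\le\|\bT(\bX)\|,\qquad \|\bV\|_2,\|\bU\|_2\ge1,\qquad \|\bV\|_2\|\bU\|_2\le\kappa, \label{basic}
\end{equation}
where $\|\cdot\|_2$ is the spectral norm. The first inequality holds because all cross terms in the expansion of $\|\bV\bZ\bU\|^2$ are nonnegative. In the new variables $J$ equals
\begin{gather*}
\Phi(\bX,\bt)=f(\bX)+p(\bX,\bt)+\sum_j\frac{\alpha_j}{4}(t_j-1)^2,\\
f=\frac12\|\bA-\bT(\bX)\|^2,\qquad p=\sum_j\sum_{l\sim j}p_{jl},\qquad p_{jl}=\frac{\alpha_j}{4}t_jt_l\ip{\bx_j}{\bx_l}^2 .
\end{gather*}
We use these formulas also for $\bX\notin\Omega$.

Let $[\mathbf v_j]$ denote the array, of the same shape as $\bX$, which is $\mathbf v_j$ on line $j$ and zero on the core. The \emph{scaled gradient} is
\begin{equation}
\bG(\bX,\bt)=\nabla_{\bX}\Phi(\bX,\bt)+\big[\alpha_jt_j(t_j-1)\bx_j\big].\label{G}
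\end{equation}
Direct differentiation shows that $\bG$ is $\nabla J$ with each entry rescaled inversely to its variable. For example, on line $j$ it is $\sqrt{t_j}$ times the corresponding part of $\nabla J$. Hence the factors are stationary, that is, they satisfy the KKT conditions, exactly when
\begin{equation}
\bX\ge\mathbf 0,\qquad\bG\ge\mathbf 0,\qquad\bX\odot\bG=\mathbf 0.\label{KKT}
\end{equation}
The first condition will hold at all times. We measure the violation of the other two by
\begin{equation*}
\res=\|\bG_-\|+\|\bX\odot\bG\|_1 .
\end{equation*}

Let $\res_0$ be the same expression formed with the original factors and $\nabla J$. Then $\res_0\le\varepsilon$ is the usual $\varepsilon$-KKT condition with multiplier $(\nabla J)_+$. The second terms of $\res$ and $\res_0$ coincide. If $J\le\frac12$, then $|t_j-1|\le\sqrt{2/\alpha_j}$. So if moreover the weights are at least $8$, then $t_j\in[\frac12,\frac32]$ and
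\begin{equation}
\tfrac12\res\le\res_0\le2\res .\label{equiv}
\end{equation}

We will also use the quantities
\begin{equation}
\begin{gathered}
m_j=\sum_{l\sim j}t_l\ip{\bx_j}{\bx_l}^2,\qquad \lambda_j=\alpha_jt_jm_j=4\sum_{l\sim j}p_{jl},\\
\rho_j=2t_j\frac{\partial\Phi}{\partial t_j}=\alpha_jt_j(t_j-1+m_j)=\alpha_jt_j(t_j-1)+\lambda_j .
\end{gathered}\label{defs}
\end{equation}

\section{Original additive update algorithms}\label{original}

Let $\bW=\bB$ in UNMF and $\bW=\bB\bS$ in BNMF. Algorithms 6 and 9 of \cite{Mirzal} update $\bC$ by
\begin{equation}
c_{rn}\longleftarrow c_{rn}-\frac{\bar c_{rn}\,\big(\bW^T\bW\bC-\bW^T\bA+\alpha\bC\bC^T\bC-\alpha\bC\big)_{rn}}{\big(\bW^T\bW\bar\bC+\alpha\bar\bC\bar\bC^T\bar\bC\big)_{rn}+\delta^k}.\label{AU}
\end{equation}
Here $\bar c_{rn}=\max(c_{rn},\sigma)$ if the partial derivative is negative, $\bar c_{rn}=c_{rn}$ otherwise, and $\sigma>0$ is small. The damping $\delta^k$ is raised until the objective does not increase.

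\subsection{Dependence on the weight}

The experiments in \cite{Mirzal} show that large weights trigger many adjustments of $\delta^k$. The next theorem shows that no choice of $\delta^k$ makes the method fast.

\begin{theorem}\label{slow}
There are absolute constants $\alpha_0,\tau>0$ with the following property. Let $\bA=(1,0)$, $R=1$, $\alpha\ge\alpha_0$, and $\sigma\le\frac13$. Start from $\bC=(1,1)/\sqrt2$ and $\bW=1/\sqrt2$, with $\bB=1$ in BNMF, so that $J=\frac14$. Update $\bC$ by eq.~\ref{AU} with any $\delta^k\ge0$, and the other nonnegative factors in any way, provided that $J\le\frac12$ after each update. Then $\res\ge\frac1{25}$ during the first $\tau\alpha$ iterations.
\end{theorem}
\begin{proof}
Write $\bC=(c_1,c_2)$, $e=\|\bC\|^2-1$, and $\ell=\log(c_1/c_2)$. Consider a step taken while $|\ell|\le\log2$. Since $J\le\frac12$, we have $|e|\le\sqrt{2/\alpha}$. For large $\alpha$ it follows that $\bW=O(1)$ and $c_n\ge\|\bC\|/\sqrt5\ge\frac13$. Thus $\bar\bC=\bC$, and eq.~\ref{AU} reads
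\begin{equation*}
\frac{c_n^+}{c_n}=1-\frac{\alpha ec_n+O(1)}{(\alpha c_n+\delta^k)(1+O(\alpha^{-1/2}))}=1-\theta_ne+O(1/\alpha),\qquad\theta_n=\frac{\alpha c_n}{\alpha c_n+\delta^k}.
\end{equation*}
With $\theta=(\theta_1c_1^2+\theta_2c_2^2)/\|\bC\|^2$, this gives
\begin{equation*}
\ell^+-\ell=(\theta_2-\theta_1)e+O(1/\alpha),\qquad e^+=(1-2\theta)e+O(1/\alpha).
\end{equation*}
The numbers $c_1,c_2$ are within a factor $2$ of each other. Hence so are $\theta_1,\theta_2$, and so are $1-\theta_1,1-\theta_2$. Therefore $|\theta_1-\theta_2|\le\min(\theta,1-\theta)=\frac12(1-|1-2\theta|)$, and
\begin{equation*}
|\ell^+-\ell|\le\tfrac12\big(|e|-|e^+|\big)+O(1/\alpha).
\end{equation*}
Initially $\ell=e=0$. By summation and induction, $|\ell|=O(k/\alpha)$ and $|\ell|\le\log2$ for $k\le\tau\alpha$, if $\tau$ is small enough.

At such an iterate write $\bZ=z$ and $\bU=(u_1,u_2)$. The core entry of $\bG$ is $z-u_1$. Its entries on $\bU$ are $g_1=\mu u_1-z$ and $g_2=\mu u_2$ for some $\mu$. So $u_1\le z+\res$ and
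\begin{equation*}
zu_1=(u_1/u_2)^2u_2g_2-u_1g_1\le4\res .
\end{equation*}
Consequently $\frac15\le u_1^2\le zu_1+\res\le5\res$.
\end{proof}

\subsection{Existence of stationary limit points}

\begin{theorem}\label{none}
Let $R=3$, and let $\bA$ be the multiple of
\begin{equation*}
\begin{bmatrix}1&0&0&10&0\\0&1&0&10&10\\0&0&1&20&10\end{bmatrix}
\end{equation*}
with $\bA\ge\mathbf 0$ and $\|\bA\|=1$. There is $\nu>0$ such that, for all $\alpha,\beta>0$, neither eq.~\ref{unmf} nor eq.~\ref{bnmf} has a stationary point with $J<\nu$. For small $\alpha$, both objectives take values below $\nu$ at strictly positive factors.
\end{theorem}
\begin{proof}
For the last claim, take $\bB=\bS=\bI$ and $\bC=\bA$, and perturb slightly.

If the first claim fails, there are stationary points, possibly for varying weights, with $\bW^k\bC^k\to\bA$. As $\bA$ has rank $3$, eventually no line is zero. By eq.~\ref{basic} we may assume $\bX^k\to\bX\in\Omega$, with $\bV\bZ\bU=\bA$. The first three columns of this identity show that the nonnegative matrix $\bV\bZ$ has a nonnegative inverse, so it is a scaled permutation matrix. After relabeling, the rows $\mathbf u_j$ of $\bU$ are thus the normalized rows of $\bA$.

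The matrix $\bQ=\big(\ip{\mathbf u_j}{\mathbf u_l}^2\big)$ has unit diagonal and
\begin{equation*}
Q_{12}=\tfrac{10000}{20301}\in(0.49,0.5),\quad Q_{13}=\tfrac{40000}{50601}\in(0.79,0.8),\quad Q_{23}=\tfrac{90000}{100701}\in(0.89,0.9).
\end{equation*}
So $\bQ\by<\mathbf 0$ for $\by=(1,1,-2)^T$. For large $k$ the same holds for the matrix $\bQ^k$ formed from $\bU^k$.

Varying $t_j$ with $\bX$ fixed moves only positive entries of the factors, so $\partial\Phi/\partial t_j=0$ at a stationary point. By eq.~\ref{defs}, the squared row lengths $\bt^k>\mathbf 0$ of $\bC^k$ satisfy $\bQ^k\bt^k=\mathbf 1$. Then $0=\by^T\mathbf 1=(\bQ^k\by)^T\bt^k<0$, a contradiction.
\end{proof}

From such a start, no sequence with nonincreasing $J$ has a stationary limit point. So theorems 14--16 of \cite{Mirzal} cannot all hold for arbitrary weights, and neither can theorems 30--32. This is why convergence for arbitrary weights is stated below in the variables $(\bX,\bt)$.

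\section{Converged orthogonal NMF algorithms}\label{converged}

\subsection{Converged uni-orthogonal and bi-orthogonal NMF}

Call $(\bX,\bt)$ \emph{admissible} if $\bX\in\Omega$, $\bt>\mathbf 0$, and $\Phi(\bX,\bt)\le\frac12$. Such a point is always at hand. Split the columns of $\bA$ into any $R$ nonempty groups, and let the rows of $\bC$ be their normalized indicator vectors. In UNMF take $\bB=\bA\bC^T$. In BNMF form $\bB$ from a partition of the rows in the same way, and take $\bS=\bB^T\bA\bC^T$. This \emph{orthogonal start} has $\bt=\mathbf 1$ and $J\le\frac12\|\bA\|^2$, whatever the weights.

A proposed start with $J>\frac12$ is therefore improved by replacing it with an orthogonal start. (It can also be kept, if no line is zero, by rescaling with $\gamma=\sqrt{2J}$. The residual is then measured in these larger units.)

At an admissible point put $\bL=[\lambda_j\bx_j]$, and define the auxiliary function
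\begin{equation*}
\Psi(\bY)=\Phi(\bY,\bt)-\ip{\bL}{\bY-\bX}+8\|\bY-\bX\|^2 .
\end{equation*}
In each single entry $y_i$ it is a quadratic with $\partial_i^2\Psi\ge16$. A \emph{sweep} starts from $\bY=\bX$ and visits every entry once, one factor after another, always using the current $\bY$. There are two kinds:
\begin{align}
\text{down sweep:}\qquad y_i&\longleftarrow\max\Big(0,\;y_i-\frac{(\partial_i\Psi(\bY))_+}{\partial_i^2\Psi(\bY)}\Big),\label{down}\\
\text{up sweep:}\qquad y_i&\longleftarrow y_i+\frac{(\partial_i\Psi(\bY))_-}{\partial_i^2\Psi(\bY)}.\label{up}
\end{align}
These rules minimize $\Psi$ exactly over $[0,x_i]$ and $[x_i,\infty)$ respectively.

A sweep is followed by the normalization $\mathcal N$. It divides each line of $\bY$ by its length and multiplies the matching row or column of the core by that length, so that $\bT(\mathcal N(\bY))=\bT(\bY)$.

Finally, a \emph{scale sweep} visits the lines in turn and sets, with the current $m_j$,
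\begin{equation}
t_j\longleftarrow\max\big(t_j/2,\;1-m_j\big).\label{scale}
\end{equation}
This minimizes $\Phi$ in $t_j$ over $[t_j/2,\infty)$. Algorithm \ref{alg} combines the three sweeps.

\begin{algorithm}
\caption{Converged algorithm for UNMF and BNMF.}\label{alg}
\begin{algorithmic}
\STATE Initialization, $(\bX^0,\bt^0)$ admissible.
\FOR{$k=0,1,\ldots$}
\STATE $\bX^{k+1/2}\longleftarrow\mathcal N\big(\text{down sweep from }(\bX^k,\bt^k)\big)$
\STATE $\bt^{k+1}\longleftarrow$ scale sweep from $(\bX^{k+1/2},\bt^k)$
\STATE $\bX^{k+1}\longleftarrow\mathcal N\big(\text{up sweep from }(\bX^{k+1/2},\bt^{k+1})\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

An iteration takes $O\big(R\,\mathrm{nnz}(\bA)+(M+N)R^2\big)$ operations, where $\mathrm{nnz}$ counts nonzero entries. Indeed, before sweeping $\bU$ we form $(\bV\bZ)^T\bA$, $(\bV\bZ)^T\bV\bZ$, and $\bU\bU^T$. The two derivatives for an entry then cost $O(R)$, and so does the correction of $\bU\bU^T$ after the entry changes. The factor $\bV$ in BNMF is symmetric. For $\bZ$ we form $\bV^T\bA\bU^T$ and the Gram matrices, and keep $\bZ\bU\bU^T$ up to date at cost $O(R)$ per entry.

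\subsection{Convergence analysis}

Let $J^k=\Phi(\bX^k,\bt^k)$ and $\Delta_k=J^k-J^{k+1}$, and let $\res^k$ be the residual at $(\bX^k,\bt^k)$. We need three facts:
\begin{enumerate}
\item every sweep decreases the objective and preserves admissibility,
\item $\res^{k+1}\lesssim\kappa\sqrt{\Delta_k}$, and
\item $\sum_k\sqrt{\Delta_k}<\infty$.
\end{enumerate}
Theorems \ref{descent} and \ref{scales} give the first, theorem \ref{residual} the second, and theorem \ref{length} the third.

\paragraph{A.~The nonincreasing property}

\begin{theorem}\label{descent}
Let $\bY$ result from a down sweep or an up sweep at an admissible $(\bX,\bt)$, and let $\eta=\|\bY-\bX\|$. Then $\eta\le\frac14$, so $\bX^+=\mathcal N(\bY)$ is well defined, and
\begin{equation*}
\Phi(\bX^+,\bt)\le\Phi(\bX,\bt)-11\eta^2 .
\end{equation*}
\end{theorem}
\begin{proof}
We omit the fixed argument $\bt$. By eq.~\ref{defs} and $p_{jl}=p_{lj}$,
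\begin{equation}
\lambda_j\le2p(\bX)\le1,\qquad\sum_j\lambda_j=4p(\bX)\le2.\label{lam}
\end{equation}
Each update minimizes a quadratic with second derivative at least $16$ over an interval containing the old value. It therefore lowers $\Psi$ by at least $8(y_i-x_i)^2$. Summing, with $a_j=\ip{\bx_j}{\by_j-\bx_j}$, we get
\begin{equation}
\Phi(\bY)-\sum_j\lambda_ja_j\le\Phi(\bX)-16\eta^2 .\label{psidec}
\end{equation}
As $\Phi\ge0$, $\sum_ja_j^2\le\eta^2$, and $\sum_j\lambda_j^2\le2$, this implies $16\eta^2\le\frac12+\sqrt2\,\eta$. Hence $\eta\le\frac14$.

Normalization leaves $f$ unchanged and multiplies $p_{jl}(\bY)$ by $\nu_{jl}=\|\by_j\|^{-2}\|\by_l\|^{-2}$. After an up sweep, $p_{jl}(\bY)\ge p_{jl}(\bX)$ and $\nu_{jl}\le1$. After a down sweep both inequalities are reversed. In either case
\begin{equation*}
\Phi(\bX^+)-\Phi(\bY)=\sum_j\sum_{l\sim j}p_{jl}(\bY)(\nu_{jl}-1)\le\sum_j\sum_{l\sim j}p_{jl}(\bX)(\nu_{jl}-1).
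\end{equation*}
Since $\|\by_j\|\ge1+a_j$, we have $\nu_{jl}\le\frac12\big((1+a_j)^{-4}+(1+a_l)^{-4}\big)$. For $a\ge-\frac14$,
\begin{equation*}
(1+a)^{-4}-1+4a=20a^2\int_0^1\frac{1-s}{(1+sa)^{6}}\,ds\le20a^2,
\end{equation*}
because the integral decreases in $a$ and equals $\frac{376}{405}$ at $a=-\frac14$. Therefore
\begin{equation*}
\Phi(\bX^+)-\Phi(\bY)\le\sum_j\frac{\lambda_j}{4}\big(-4a_j+20a_j^2\big)\le-\sum_j\lambda_ja_j+5\eta^2 .
\end{equation*}
Adding eq.~\ref{psidec} gives the result.
\end{proof}

\begin{theorem}\label{scales}
Let a scale sweep at an admissible point change each $t_j$ by $e_j$ and lower $\Phi$ by $\Delta$. Then $\Delta\ge\frac14\sum_j\alpha_je_j^2$, and the new point is admissible. Write the final value of $\rho_j$ as $\rho_j'+\rho_j''$, where $\rho_j'$ is its value just after the update of $t_j$. Then
\begin{equation*}
\rho_j'\ge0,\qquad\sum_j\rho_j'\le2\Delta,\qquad\sum_j|\rho_j''|\le12\sqrt{R\Delta}.
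\end{equation*}
\end{theorem}
\begin{proof}
The first claims follow from $\partial^2\Phi/\partial t_j^2=\alpha_j/2$ and eq.~\ref{scale}. If the update chooses $1-m_j$, then $\rho_j'=0$. Otherwise $t_j$ is halved, and the derivative at the new value is nonnegative. The length of the step is then the new $t_j$, so by convexity this update lowers $\Phi$ by at least $\rho_j'/2$. This proves the claims on $\rho_j'$.

From now on $t_j$ and $m_j$ denote final values. The later updates give
\begin{equation}
\sum_j|\rho_j''|\le\sum_j\alpha_jt_j\sum_{l\sim j}|e_l|\ip{\bx_j}{\bx_l}^2=\sum_l\alpha_l|e_l|m_l .\label{later}
\end{equation}
For a row of $\bC$ we have $m_l\le\|\bC\|_2^2\le1+\|\bC\bC^T-\bI\|$, and similarly for a column of $\bB$. So at every admissible point
\begin{equation}
m_l\le1+\sqrt{2/\alpha_l}.\label{mbound}
\end{equation}
If $\alpha_l\le8$, then $\alpha_lm_l^2\le(\sqrt8+\sqrt2)^2=18$. If $\alpha_l>8$, then $m_l\le\frac32$ and $t_l\ge\frac12$, so $\alpha_lm_l^2\le3\lambda_l\le3$. There are at most $2R$ lines. By the Cauchy--Schwarz inequality, eq.~\ref{later} is at most $\sqrt{4\Delta}\sqrt{36R}$.
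\end{proof}

\paragraph{B.~The residual after one iteration}

Up to terms that do not involve $\bX$, we have $\Phi=F-H$, where
\begin{equation*}
F=\frac12\|\bT(\bX)\|^2+p(\bX,\bt),\qquad H=\ip{\bA}{\bT(\bX)} .
\end{equation*}
Both are polynomials in $\bX$ with nonnegative coefficients. Their gradients in $\bX$ are thus nonnegative and nondecreasing on $\{\bX\ge\mathbf 0\}$. The weights occur in $F$ but not in $H$, and only $\nabla H$ will need a Lipschitz estimate.

\begin{theorem}\label{estimates}
In the setting of theorem \ref{descent}, $\|\bZ\|\le\|\bT(\bX)\|\le2$, $\|\bX\|\lesssim\kappa$, $\|\nabla H(\bX)\|\lesssim\kappa$, and
\begin{equation*}
\|\bX^+-\bX\|\lesssim\eta,\qquad\|\bT(\bX^+)-\bT(\bX)\|+\|\nabla H(\bX^+)-\nabla H(\bX)\|\lesssim\kappa\eta .
\end{equation*}
\end{theorem}
\begin{proof}
The first claim follows from $\|\bA\|\le1$, $f\le\frac12$, and eq.~\ref{basic}. It gives $\|\bX\|^2\le2R+4$. Normalization moves line $j$ by $\big|\|\by_j\|-1\big|\le\|\by_j-\bx_j\|$, and multiplies each core entry by a number in $[(1-\eta)^2,(1+\eta)^2]$. So $\|\bX^+-\bX\|\lesssim\eta$.

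The blocks of $\nabla H$ are $\bV^T\bA\bU^T$, $\bZ^T\bV^T\bA$, and in BNMF also $\bA\bU^T\bZ^T$. Like $\bT$, each is a product in which $\bA$, $\bV$, $\bZ$, and $\bU$ occur at most once. By eq.~\ref{basic} each has norm at most $2\kappa$. Expanding the change of such a product gives at most seven terms. Every term contains an increment of Frobenius norm $O(\eta)$, and the spectral norms of its other factors have product $O(\kappa)$.
\end{proof}

\begin{theorem}\label{residual}
Let $\bG=\bG(\bX^{k+1},\bt^{k+1})$, and let $\rho_j'$ refer to the scale sweep of iteration $k$. Then
\begin{equation}
\|\bG_-\|\lesssim\kappa\sqrt{\Delta_k},\qquad\|\bX^{k+1}\odot\bG\|_1-\sum_j\rho_j'\lesssim\kappa\sqrt{\Delta_k}.\label{two}
\end{equation}
In particular, $\res^{k+1}\lesssim\kappa\sqrt{\Delta_k}$.
\end{theorem}
\begin{proof}
Write $\bX=\bX^{k+1/2}$, $\bt=\bt^{k+1}$, and $\bX^+=\bX^{k+1}$. The quantities $\lambda_j$, $\rho_j$, and $\bL$ are taken at $(\bX,\bt)$. Let $\bY=\bX+\bD$ be the result of the up sweep, so that $\bD\ge\mathbf 0$ and $\eta=\|\bD\|\le\sqrt{\Delta_k}$.

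\medskip\noindent\emph{Step 1: the sign of the gradient.}
Let $\bY^{(i)}$ be the array just after entry $i$ is visited. Then $\bX\le\bY^{(i)}\le\bY$, and $\partial_i\Psi(\bY^{(i)})\ge0$ by eq.~\ref{up}. Monotonicity of the two gradients gives
\begin{equation}
\partial_iF(\bY)\ge\partial_iF(\bY^{(i)})\ge\partial_iH(\bY^{(i)})+\Lambda_i-16d_i\ge\partial_iH(\bX)+\Lambda_i-16d_i .\label{key}
\end{equation}
The lines of $\bY$ have lengths in $[1,1+\eta]$, so
\begin{equation}
\bX^+\ge\frac{\bY}{1+\eta}\ge\frac{\bX}{1+\eta}.\label{order}
\end{equation}
Put $\theta=(1+\eta)^{-5}$. The entries of $\nabla F$ have nonnegative coefficients and degree at most $5$, hence $\nabla F(\bX^+)\ge\theta\nabla F(\bY)$. By eq.~\ref{G} and \ref{defs},
\begin{equation}
\bG=\nabla F(\bX^+)-\nabla H(\bX^+)+\big[(\rho_j-\lambda_j)\bx_j^+\big].\label{Gplus}
\end{equation}
Using eq.~\ref{key} and $\rho_j\ge-|\rho_j''|$, we obtain $\bG\ge-\bE$, where
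\begin{equation*}
\bE=16\bD+\big(\nabla H(\bX^+)-\theta\nabla H(\bX)\big)+\big[\lambda_j(\bx_j^+-\theta\bx_j)\big]+\big[|\rho_j''|\bx_j^+\big].
\end{equation*}
All four terms are nonnegative, the middle two by eq.~\ref{order}. Thus $\bG_-\le\bE$. Since $1-\theta\le5\eta$, theorems \ref{scales} and \ref{estimates} and eq.~\ref{lam} give $\|\bE\|\lesssim\kappa\sqrt{\Delta_k}$. This is the first bound in eq.~\ref{two}.

\medskip\noindent\emph{Step 2: the negative part of the slackness.}
We pair $\bX^+$ with the four terms of $\bE$. The first and third contribute $O(\kappa\eta)$, because they have norm $O(\eta)$. The fourth contributes $\sum_j|\rho_j''|$. As $H$ is homogeneous of degree $q$, eq.~\ref{order} bounds the contribution of the second:
\begin{equation*}
qH(\bX^+)-\theta\ip{\bX^+}{\nabla H(\bX)}\le q\big(H(\bX^+)-(1+\eta)^{-6}H(\bX)\big)\lesssim\kappa\eta .
\end{equation*}
Here we used $H(\bX)\le2$ and theorem \ref{estimates}. Hence
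\begin{equation}
\ip{\bX^+}{\bG_-}\lesssim\kappa\sqrt{\Delta_k}.\label{negpart}
\end{equation}

\medskip\noindent\emph{Step 3: the signed slackness.}
Let $\omega=\|\bT\|^2-H$, so that $\ip{\bX}{\nabla f(\bX)}=q\,\omega(\bX)$ for every $\bX$. The polynomial $p$ is homogeneous of degree $4$ in $\bX$. So eq.~\ref{Gplus} gives
\begin{equation}
\ip{\bX^+}{\bG}=q\,\omega(\bX^+)+4\big(p(\bX^+,\bt)-p(\bX,\bt)\big)+\sum_j\rho_j .\label{signed}
\end{equation}
By theorems \ref{descent} and \ref{estimates},
\begin{equation*}
p(\bX^+,\bt)-p(\bX,\bt)\le f(\bX)-f(\bX^+)\lesssim\kappa\eta,\qquad\omega(\bX^+)-\omega(\bX)\lesssim\kappa\eta .
\end{equation*}

It remains to bound $\omega(\bX)$ from above. Let $\tilde\bY\le\bX^k$ be the result of the down sweep, and let $\tilde\eta=\|\tilde\bY-\bX^k\|\le\sqrt{\Delta_k}$. If $i$ is a core entry with $\tilde y_i>0$, then $\partial_i\Psi\le0$ just after that entry was visited, by eq.~\ref{down}. The argument for eq.~\ref{key}, with all inequalities reversed, yields
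\begin{equation*}
\partial_iF(\tilde\bY)\le\partial_iH(\bX^k)+16(x_i^k-\tilde y_i).
\end{equation*}
Multiply by $\tilde y_i\le x_i^k$ and sum over the core. Since $\bT$ is linear in the core and $p$ does not depend on it, we get $\|\bT(\tilde\bY)\|^2\le H(\bX^k)+32\tilde\eta$. As $\bT(\tilde\bY)=\bT(\bX)$,
\begin{equation*}
\omega(\bX)\le H(\bX^k)-H(\bX)+32\tilde\eta\lesssim\kappa\tilde\eta .
\end{equation*}
With theorem \ref{scales}, eq.~\ref{signed} now gives $\ip{\bX^+}{\bG}-\sum_j\rho_j'\lesssim\kappa\sqrt{\Delta_k}$.

\medskip
The second bound in eq.~\ref{two} follows from this, eq.~\ref{negpart}, and the identity
\begin{equation*}
\|\bX^+\odot\bG\|_1=\ip{\bX^+}{\bG}+2\ip{\bX^+}{\bG_-}.
\end{equation*}
The last assertion follows from $\sum_j\rho_j'\le2\Delta_k\le2\sqrt{\Delta_k}$.
\end{proof}

\paragraph{C.~Convergence of the whole sequence}

We use the uniform Kurdyka--\L ojasiewicz inequality \cite[lemma 6 and theorem 3]{Bolte}. Let $\Theta$ be proper, lower semicontinuous, and semialgebraic, with a constant finite value $\Theta^*$ on a compact set $\mathcal K$. Then there are $\epsilon_0>0$ and a continuous concave $\varphi:[0,\epsilon_0)\to\mathbb R_+$, which is $C^1$ with $\varphi'>0$ on $(0,\epsilon_0)$, such that
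\begin{equation}
\varphi'\big(\Theta(w)-\Theta^*\big)\operatorname{dist}\big(0,\partial\Theta(w)\big)\ge1\label{KL}
\end{equation}
whenever $\operatorname{dist}(w,\mathcal K)<\epsilon_0$ and $0<\Theta(w)-\Theta^*<\epsilon_0$. Here $\partial\Theta$ is the limiting subdifferential.

\begin{theorem}\label{length}
We have $\sum_k\sqrt{\Delta_k}<\infty$, and the sequence $(\bX^k,\bt^k)$ has finite length.
\end{theorem}
\begin{proof}
In this proof $L$ denotes constants that may depend on the problem, including the weights, but not on $k$. The admissible points form a bounded set. By theorems \ref{descent}--\ref{estimates}, all points visited in iteration $k$ are within $L\sqrt{\Delta_k}$ of one another. So the first claim implies the second.

Define $\Theta(\bX,\mathbf s)=\Phi(\bX,\mathbf s\odot\mathbf s)$ for $\bX\in\Omega$ and real $\mathbf s$, and $\Theta=+\infty$ for $\bX\notin\Omega$. Write $\bX=\bX^{k+1/2}$, $\bt=\bt^{k+1}$, and $w^k=(\bX,\sqrt{\bt})$. We claim that
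\begin{equation}
\operatorname{dist}\big(0,\partial\Theta(w^k)\big)\le L\sqrt{\Delta_k}.\label{sub}
\end{equation}

Let $\mathbf g=\nabla_{\bX}\Phi-\bL$ at $(\bX,\bt)$. All the functions involved are polynomials. So in both the down sweep and the up sweep, the value of $\partial_i\Psi$ just after the visit to entry $i$ is within $L\sqrt{\Delta_k}$ of $g_i$. The up sweep gives $g_i\ge-L\sqrt{\Delta_k}$ for all $i$. The down sweep gives $g_i\le L\sqrt{\Delta_k}$ whenever $x_i>0$.

Put $\Gamma_i=(g_i)_+$ if $x_i=0$, and $\Gamma_i=0$ otherwise. Then $\|\mathbf g-\mathbf\Gamma\|\le L\sqrt{\Delta_k}$. For $\bX'\in\Omega$,
\begin{equation*}
\ip{-\bL-\mathbf\Gamma}{\bX'-\bX}\le\frac12\sum_j\lambda_j\|\bx_j'-\bx_j\|^2 .
\end{equation*}
So $-\bL-\mathbf\Gamma$ is a regular normal to $\Omega$ at $\bX$, and $(\mathbf g-\mathbf\Gamma,\nabla_{\mathbf s}\Theta)\in\partial\Theta(w^k)$.

Next, $\partial\Theta/\partial s_j=2\sqrt{t_j}\,\partial\Phi/\partial t_j$. Just after the update of $t_j$, the derivative $\pi_j=\partial\Phi/\partial t_j$ satisfies $0\le\pi_j\le L$ and $t_j\pi_j=\rho_j'/2\le\Delta_k$. Thus $\sqrt{t_j}\,\pi_j\le L\sqrt{\Delta_k}$. The later scale updates change this derivative by at most $L\sqrt{\Delta_k}$. This proves eq.~\ref{sub}.

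Let $J^*=\lim J^k$ and $\xi_k=J^k-J^*$. If some $\xi_k$ is zero, all later $\Delta_k$ vanish and we are done. Otherwise $0<\xi_{k+1}\le\Theta(w^k)-J^*\le\xi_k$. Let $\mathcal K$ be the set of limit points of $(w^k)$. It is compact, $\Theta=J^*$ on it, and $\operatorname{dist}(w^k,\mathcal K)\to0$. As $\varphi'$ is nonincreasing, eq.~\ref{KL} and \ref{sub} give $L\sqrt{\Delta_k}\,\varphi'(\xi_{k+1})\ge1$ for large $k$. By concavity,
\begin{equation*}
\Delta_{k+1}\le L\sqrt{\Delta_k}\,\big(\varphi(\xi_{k+1})-\varphi(\xi_{k+2})\big).
\end{equation*}
Hence $2\sqrt{\Delta_{k+1}}\le\sqrt{\Delta_k}+L\big(\varphi(\xi_{k+1})-\varphi(\xi_{k+2})\big)$. Summing over $k$ proves the first claim.
\end{proof}

\paragraph{D.~Convergence guarantee of algorithm \ref{alg}}

We can now state the main result. Recall that $\kappa^2=R$ for UNMF and $\kappa^2=R^2$ for BNMF.

\begin{theorem}\label{main}
There is an absolute constant $c_0$ such that the following holds for every $\bA\ge\mathbf 0$ with $\|\bA\|\le1$, all weights $\alpha,\beta>0$, and every admissible start of algorithm \ref{alg}.
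\begin{enumerate}
\item The factors remain nonnegative, and $J^k$ is nonincreasing.
\item $\sum_{k\ge1}(\res^k)^2\le c_0\kappa^2$. So for every $\varepsilon>0$, at most $c_0\kappa^2/\varepsilon^2$ indices $k\ge1$ have $\res^k>\varepsilon$. If the weights are at least $8$, the same holds for $\res_0$ with $4c_0$ in place of $c_0$.
\item $\sum_k\res^k<\infty$, and $(\bX^k,\bt^k)$ converges with finite length to a point $(\bX^*,\bt^*)$ that satisfies eq.~\ref{KKT}.
\item If $\bt^*>\mathbf 0$, the original factors converge to a stationary point of $J$. This is the case whenever $J^k<\frac14\min_j\alpha_j$ for some $k$, and in particular whenever the weights exceed $2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 follows from theorems \ref{descent} and \ref{scales}. Part 2 follows from theorem \ref{residual}, the bound $\sum_k\Delta_k\le\frac12$, and eq.~\ref{equiv}. Part 3 follows from theorems \ref{residual} and \ref{length}, since $\bG$ is a polynomial in $(\bX,\bt)$.

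On $\{\bt>\mathbf 0\}$ the original factors depend continuously on $(\bX,\bt)$, and eq.~\ref{KKT} is equivalent to stationarity. Finally, $\frac14\alpha_j(t_j^*-1)^2\le J^k$ for every $k$, so $J^k<\frac14\alpha_j$ forces $t_j^*>0$. This proves part 4.
\end{proof}

The theorem also applies to the constrained problems of \cite{Ding}. With the multipliers $\alpha(\bC\bC^T-\bI)$ and $\beta(\bB^T\bB-\bI)$ for the constraints $\frac12(\bC\bC^T-\bI)=\mathbf 0$ and $\frac12(\bB^T\bB-\bI)=\mathbf 0$, the gradient of their Lagrangian is $\nabla J$. Taking $\alpha=\beta=\max(8,2/\varepsilon_1^2)$, we obtain KKT residual $\varepsilon$ and orthogonality error at most $\varepsilon_1$ in $O(\kappa^2/\varepsilon^2)$ iterations, however small $\varepsilon_1$ is. We do not claim that these multipliers stay bounded as $\varepsilon_1\to0$.

For small weights, theorem \ref{none} shows that some $t_j^*$ can vanish. The unscaled residual can be made small even then.

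\begin{theorem}\label{unscaled}
Let $0<\varepsilon\le1$ and $\zeta=\varepsilon/(48R)$. Run algorithm \ref{alg} from an orthogonal start, with eq.~\ref{scale} replaced by $t_j\longleftarrow\max(\zeta,1-m_j)$. For all $\alpha,\beta>0$, the objective is nonincreasing, and an iterate with $\res_0\le\varepsilon$ occurs within $O(R\kappa^2/\varepsilon^3)$ iterations.
\end{theorem}
\begin{proof}
Now $\zeta\le t_j\le1$ throughout, and each scale update minimizes $\Phi$ over $[\zeta,\infty)$. The proofs of theorems \ref{descent}--\ref{estimates} and of eq.~\ref{two} are unchanged, except for the upper bound on $\sum_j\rho_j'$.

If $\rho_j'>0$, then $t_j=\zeta<\frac12$, which at an admissible point forces $\alpha_j<8$. By eq.~\ref{defs} and \ref{mbound}, $\rho_j'\le\zeta\alpha_jm_j\le12\zeta$. Hence $\sum_j\rho_j'\le24R\zeta=\varepsilon/2$.

Each entry of $\nabla J$ is the corresponding entry of $\bG$ times a positive number not exceeding $\zeta^{-1/2}$. So eq.~\ref{two} gives
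\begin{equation*}
\res_0^{k+1}-\varepsilon/2\lesssim\kappa\sqrt{\Delta_k/\zeta}.
\end{equation*}
Among the first $n$ iterations one has $\Delta_k\le1/(2n)$. It suffices to take $n=O(\kappa^2\zeta^{-1}\varepsilon^{-2})$.
\end{proof}

\section{Conclusions}

The penalized UNMF and BNMF problems can be solved to KKT accuracy $\varepsilon$ in a number of passes over the data that depends only on $R$ and $\varepsilon$. The AU algorithms of \cite{Mirzal} admit no such bound. For the new algorithms the whole normalized sequence converges for all weights, and the factors converge to a stationary point once the weights exceed $2$. Some restriction on the weights is necessary for the last conclusion.

The uniform bound concerns the sign of the gradient and the complementary slackness. This residual, unlike the norm of the projected gradient, allows a very small positive entry to have a large positive derivative, and we have not proved a uniform bound for the projected gradient. The results assume exact arithmetic and concern stationarity, not global optimality. We have not studied the numerical performance of the algorithms.

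\end{document}
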